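# The Price of Regular Invariants in Inductively Defined Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bozga and Iosif verify inductively defined systems of finite-state components using invariants definable in WSκS. We show that no method of this kind can verify the most efficient solutions of a basic coordination problem, however the solution is designed. We measure a lock by its amortized number of component transitions per entry or exit, with operations served one at a time under the best schedule. The readers–writers problem has a lock of constant cost. Among locks for $n$ clients defined by predicates of arity at most $\alpha$ and having a WSκS-definable inductive safety invariant, the optimal cost is $\Theta((\log n)^{1/\alpha})$, or $\Theta(n^{1/\alpha})$ if the rules are linear. Both bounds are attained with 1-invariants. With traps alone, the first becomes $\Theta(\log n)$. We give the corresponding classification for policies that forbid an upward-closed set of client counts. For readers–writers, a lower bound $(\log n)^{\Omega(1)}$ survives the addition of WSκS-definable broadcasts, provided every participant is charged.

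## 1 Introduction

A parameterized system is usually proved safe by an inductive invariant, written in a logic whose verification conditions are decidable. Bozga and Iosif [1] describe architectures by recursive rewriting rules and express trap invariants in WSκS, the weak monadic second-order logic of trees. Their experiments also use the 1-invariants of [2]. Later work adapted the method to a resource logic [3], and stronger regular invariants have been developed for regular model checking [4].

These methods are known to be incomplete. Traps fail on a version of the dining philosophers [2], network invariants need not exist [5], and some programs call for counting arguments [6]. Such results concern a given system. They leave the designer free to add components or change the protocol until the proof succeeds. In this paper we determine what this redesign must cost at run time.

As a first example, consider a readers–writers lock made of a controller and a pipeline holding one token. The token moves right when a reader enters and left when a reader leaves. A writer is admitted only when the token is in the first cell. Each operation takes a constant number of transitions. The lock is safe because the position of the token equals the number of active readers, an equality that a finite automaton cannot check. We prove that *every* readers–writers lock of constant cost lacks a regular safety invariant.

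More generally, we consider policies that forbid an upward-closed set of counts of active clients, and in which each kind of client has some conflict but may enter alone. A policy is *bounded* if it admits only boundedly many active clients, as mutual exclusion does. Readers–writers is unbounded. The table gives the optimal amortized cost (Definition 3), up to constant factors, for predicates of arity at most $\alpha\ge1$. A rule is *linear* if its body has at most one predicate atom.

| Safety established by | Bounded policy, linear rules | Bounded policy, any rules | Unbounded policy, linear rules | Unbounded policy, any rules |
|---|---|---|---|---|
| traps | $n^{1/\alpha}$ | $\log n$ | $n^{1/\alpha}$ | $\log n$ |
| 1-invariants | $1$ | $1$ | $n^{1/\alpha}$ | $(\log n)^{1/\alpha}$ |
| any WSκS inductive invariant | $1$ | $1$ | $n^{1/\alpha}$ | $(\log n)^{1/\alpha}$ |
| any argument (for $\alpha\ge2$) | $1$ | $1$ | $1$ | $1$ |

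The second and third rows coincide. For these problems, no improvement of invariant synthesis within WSκS can certify an asymptotically cheaper lock than 1-invariants already do. Adding broadcast, the extension proposed in [1], does not give constant cost for unbounded policies either (Theorem 1).

Lower bounds for locks usually restrict the synchronization primitives, as in [7]. Ours allow arbitrary finite-state rendez-vous and restrict the correctness proof. We know of no earlier bounds of this kind for locks. Our upper bounds borrow the trees of nonzero indicators of Ellen et al. [8], and the idea, familiar from van Emde Boas trees [9], that a lone element can skip many levels. Trade-offs between tree shortcuts and treewidth are studied, for static distances, in [10, 11].

## 2 Systems and Rewriting Trees

A *component type* is a finite automaton with an initial state, in which each transition is labeled by its own *port*. A *system* $S$ consists of finitely many typed components and a set of *interactions*. An interaction $\pi$ is a nonempty set of ports of distinct components, its *participants*.

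A *local state* is a pair of a component and one of its states. A *configuration* contains one local state per component. We write ${}^\bullet\pi$ and $\pi^\bullet$ for the sources and destinations of the transitions of $\pi$. The interaction can fire in any configuration containing ${}^\bullet\pi$, which it replaces by $\pi^\bullet$.

**Definition 1.** A set $X$ of local states is a *trap* if, for every interaction, $X\cap{}^\bullet\pi\ne\emptyset$ implies $X\cap\pi^\bullet\neq\emptyset$. It is *marked* if it contains an initial local state. It is *balanced* if $|X\cap{}^\bullet\pi|=|X\cap\pi^\bullet|$ for every interaction. A *1-invariant* is a balanced set with exactly one initial local state.

Let $\mathrm{Trap}(S)$ be the set of configurations that meet every marked trap, and $\mathrm{One}(S)$ the set of those that meet every 1-invariant exactly once. Both contain the initial configuration and are closed under firing.

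We use the normalized rewriting systems of [1, §3.1]. Such a system has a start predicate of arity zero and finitely many rules
$$A(x_1,\dots,x_a)\leftarrow\nu y_1\dots\nu y_m.\ \langle\Gamma\rangle(b_1,\dots,b_p).$$
Here $\Gamma$ is a possibly empty set of interactions over the variables. Each $b_i$ is a predicate atom or an instance atom $\mathcal B(z)$, which creates a component of type $\mathcal B$. A rule has at most one instance atom. A variable may be passed in several argument positions.

A *rewriting tree* $T$ records a complete unfolding of the start predicate. Normalization means that every bound variable is instantiated exactly once in every such tree. Thus $T$ defines a system $S_T$, whose components we identify with the nodes that create them. Sets of ports that are not interactions in the above sense cannot fire and are discarded. The *arity* of the rewriting system is the largest arity of a predicate, and its *branching* $\kappa$ is the largest number of predicate atoms in a rule body.

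Configurations and interactions are encoded by writing states and ports on the nodes of $T$. A set of such labeled trees is WSκS-definable exactly when it is *regular*, that is, recognized by a deterministic bottom-up finite tree automaton [12].

A *definable family* is a regular set of trees $T$ of bounded branching, with systems $S_T$, such that:

- each node holds at most one component, whose presence and type are given by the label of the node;
- the set of pairs $(T,\pi)$, with $\pi$ an interaction of $S_T$, is regular.

This allows cliques and broadcasts. Rewriting systems give definable families, and for them $\{(T,\sigma)\mid\sigma\in\mathrm{Trap}(S_T)\}$ is regular [1, §4.3–4.4]. The same holds for $\mathrm{One}$, because their interactions have bounded size, so that being balanced is expressible in WSκS.

## 3 The Cost of a Lock

Let there be $r\ge1$ client types, and let $e_i$ denote the $i$-th unit vector.

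**Definition 2.** A *policy* is an upward-closed set $E\subseteq\mathbb N^r$ such that every minimal element has coordinate sum at least two, and every coordinate is positive in some minimal element. It is *bounded* if $\mathbb N^r\setminus E$ is finite.

The side conditions only remove clients that may never enter and clients that need no coordination. For readers–writers, the minimal elements are $(1,1)$ and $(0,2)$. By Dickson's lemma a policy has finitely many minimal elements. Let $\theta$ be their largest entry. Then $x\in E$ if and only if $\min(x,\theta)\in E$, the minimum being taken coordinatewise.

A *lock* is a definable family with $r$ distinguished client types, each having a set of non-initial *critical* states. All component types, including the client types, are chosen by the designer. Let $\#\sigma\in\mathbb N^r$ count the critical clients of each type in $\sigma$. We call $\sigma$ an *error* if $\#\sigma\in E$.

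A *regular certificate* is a regular set $I$ of pairs $(T,\sigma)$ such that, for each tree $T$ of the family, $\{\sigma\mid(T,\sigma)\in I\}$ contains the initial configuration, is closed under firing, and contains no error.

An *operation* makes one client enter or leave its critical states. A sequence of operations is *legal* if, starting with no critical client, the counts stay outside $E$. An execution *serves* an operation if the set of critical clients changes exactly once along it, as prescribed. A *server* starts in the initial configuration and receives a legal sequence one operation at a time. It deterministically answers each with a continuation of its execution that serves the operation. The *work* of an execution is the sum of the sizes of its interactions.

**Definition 3.** The *cost* of a system is the infimum of the $\gamma$ for which there are a server and a constant $b$ such that every legal sequence of $m$ operations is served with work at most $\gamma m+b$. The cost of a lock at $n$ is the infimum of the costs of its systems with at least $n$ clients of each type. Empty infima are infinite.

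Safety is thus required under every schedule, whereas cost is measured under the best one. Asymptotic constants may depend on the policy, the lock and the certificate.

**Proposition 1.** *Every policy has a safe lock of cost at most 5, defined by a linear rewriting system of arity 2.*

*Proof.* Clients have two states. A controller stores a vector $x\in[0,\theta]^r$, initially zero, and the kind of at most one pending operation. A pipeline has cells $0,\dots,N$, where $N$ is the number of clients. It holds one token per type, initially in cell 0.

When nothing is pending, a client of type $i$ may leave, or may enter if $x+e_i\notin E$. It does so in a binary interaction with the controller, which records the operation. A pending entry is completed by incrementing $x_i$ if $x_i<\theta$, and by moving token $i$ right otherwise. A pending exit is completed by decrementing $x_i$ if token $i$ is in cell 0, and by moving it left otherwise. A completion involves the controller and at most two cells.

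By induction, whenever nothing is pending, $x=\min(\#\sigma,\theta)$ and token $i$ is in cell $(\#\sigma)_i-x_i$. Hence exactly the legal operations are admitted, each with work at most 5. The rules add a client and a cell alternately, passing on the controller and the last cell. ∎

## 4 Lower Bounds

We show that an execution with few participants survives the duplication of a part of the tree. The duplicate contains a client that the execution never notices.

### 4.1 Transparent Segments

A *spine* of length $h$ in $T$ is a sequence of nodes $p_0,\dots,p_h$, each a proper ancestor of the next. Its indices are called *cuts*. The *segment* $[i,j)$ consists of the nodes in the subtree of $p_i$ but not in that of $p_j$. For a client type $c$, a *$c$-spine* is one in which every segment $[i,i+1)$ holds a client of type $c$.

**Lemma 1.** *A tree of branching $\kappa$ with at least $n$ clients of type $c$ has a $c$-spine of length at least $\log_{\kappa+1}n$, and at least $n-1$ if $\kappa=1$.*

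*Proof.* Let $N(p)$ count these clients in the subtree of $p$. Starting at the root, move to a child $p'$ maximizing $N$ as long as $N(p)\ge2$. Then $N(p')\geq1$ and $N(p)\le1+\kappa N(p')\le(\kappa+1)N(p')$. Take the root and the nodes at which $N$ has just decreased. ∎

*Doubling* a segment replaces it by two stacked copies, giving a tree $T'$. There are two embeddings $\varphi_1,\varphi_2$ of the nodes of $T$ into $T'$. They agree outside the segment and send it to its upper and lower copy, respectively. A configuration $\sigma$ doubles to $\sigma'$, in which both $\varphi_1(v)$ and $\varphi_2(v)$ have the state of $v$. If an automaton accepts $(T,\sigma)$ and has the same state at both ends of the segment, it also accepts $(T',\sigma')$.

**Definition 4.** Let $W$ be a set of components. A segment is *$W$-transparent* if $T'$ belongs to the family and both embeddings map every interaction with participants in $W$ to an interaction of $S_{T'}$.

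In that case, an execution from $\sigma$ with participants in $W$ has two images, both of which are executions from $\sigma'$.

**Lemma 2.** *For every definable family there is $d\ge1$ such that, for every $k\ge1$, there is $K$ with the following property. Let $t\ge0$ be an integer, and color with $k$ colors the cuts of a spine of length*
$$h\ge K\,(K(t+1))^d. \tag{1}$$
*Then there are nonempty sets of cuts $Z_0<\dots<Z_k$, all of one color, such that for every set $W$ of at most $t$ components one can choose $z_l\in Z_l$ with all segments $[z_l,z_m)$, $l<m$, being $W$-transparent. For a rewriting system of arity at most $\alpha$, where $\alpha\ge1$, one can take $d=\alpha$.*

*Proof.* Put $g=K(t+1)$. We find an integer $s\ge1$ and at least $Ks$ *candidate* cuts, each with a *profile*, all independent of $W$. We then define when a candidate is *clean* for $W$, so that:

- (a) the number of profiles is at most a constant $M$ of the family;
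- (b) fewer than $s$ candidates fail to be clean;
- (c) two clean candidates with equal profiles delimit a $W$-transparent segment.

This suffices. With $K=k(k+1)M$, some $(k+1)s$ candidates share their color and profile. Split them into $k+1$ consecutive groups of size $s$. Each group contains a clean candidate.

*Rewriting systems.* Let $\partial_i$ be the set of components denoted by the arguments of the predicate at $p_i$, so $|\partial_i|\le\alpha$. A variable is bound once and then passed downwards, so the cuts $i$ with $v\in\partial_i$ form an interval. Put $H[i,j]=\partial_i\cap\partial_j$. This set can only grow when $[i,j]$ shrinks.

Start with the interval $[0,Kg^\alpha]$. While the current interval has $|H|<\alpha$, divide it into $g$ equal blocks and move to a block with strictly larger $H$, stopping if there is none. After $e$ moves the length is $Kg^{\alpha-e}$ and $|H|\ge e$, so each division is possible. Call the elements of the final set $H$ *hubs*. There are two cases.

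- If $|H|<\alpha$, the candidates are the $g+1$ endpoints of the blocks, and $s=t+1$. A non-hub belongs to $\partial_z$ for at most one candidate $z$, since otherwise it would belong to $H$ of some block.
- If $|H|=\alpha$, the candidates are all cuts of the interval, at least $K+1$ in number, and $s=1$. Here $\partial_z=H$ for every candidate.

Call $z$ clean if $\partial_z\cap W\subseteq H$. This gives (b). The profile of $z$ records its predicate and the hub, if any, in each argument position. This gives (a).

For (c), let $z<z'$ be clean with equal profiles. Their predicates agree, so $T'$ is a rewriting tree. Fix $v\in W$. We claim that each embedding maps all occurrences of $v$, including its instance atom, to occurrences of a single variable of $T'$.

If $v$ is not a hub, it is passed at neither cut. Its binder and occurrences then lie in just one of the three parts into which the cuts divide $T$, and this part is copied intact.

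If $v$ is a hub, it is bound above $p_z$ and occupies the same set $J$ of positions at both cuts. Its occurrences in the segment, including the positions $J$ at the bottom, are inherited from the positions $J$ at the top. In $T'$, the positions $J$ therefore carry the same variable into the first copy, the second copy and the remaining subtree.

This proves the claim. By normalization, the variable obtained under $\varphi_a$ denotes $\varphi_a(v)$, and (c) follows.

*Definable families.* Take a complete deterministic automaton accepting the pairs $(T,\pi)$ where $T$ is in the family and $\pi$ is an interaction or is empty. Let $d$ be its number of states. Let $f_{i,j}$ map the state at $p_j$ to the state at $p_i$ when no port is written on $[i,j)$. Since $f_{i,l}=f_{i,j}\circ f_{j,l}$, the rank $|\mathrm{im}\,f_{i,j}|\in[1,d]$ can only grow when $[i,j]$ shrinks.

Start with $[0,g^d]$. Repeatedly divide the interval into $g$ equal blocks and move to one of strictly larger rank. After at most $d-1$ moves we reach an interval $[a,b]$ whose $g$ blocks all have the rank of $[a,b]$. The candidates are the left endpoints of these blocks, and $s=t+1$. A candidate is clean if the segment of its block contains no component of $W$. Its profile is $f_{z,b}$. Conditions (a) and (b) are immediate.

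For a block $[z,z^+]$, we have $\mathrm{im}\,f_{z,b}\subseteq\mathrm{im}\,f_{z,z^+}$. The ranks agree, so the images are equal. Now let $z<z'$ be clean with $f_{z,b}=f_{z',b}$, and call the common image $Y$. From $f_{z,b}=f_{z,z'}\circ f_{z',b}$, the map $f_{z,z'}$ fixes $Y$ pointwise.

Let $\pi$ be empty or have its participants in $W$. It writes nothing on the two clean blocks, so the run on $(T,\pi)$ has states in $Y$ at $p_z$ and $p_{z'}$. Inserting an unannotated copy of $[z,z')$ just above either node therefore preserves acceptance. The resulting trees are $(T',\varphi_2\pi)$ and $(T',\varphi_1\pi)$, which proves (c). ∎

### 4.2 Regular Invariants

Given a type $c$, fix a minimal element $\mu\in E$ with $\mu_c\ge1$. In a system with at least $\theta$ clients of each type, fix a set $D$ of clients with count vector $\mu-e_c$. Then $D$ may be critical on its own, but $D$ together with one more critical client of type $c$ is an error.

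For a set $V$ of clients of type $c$, the *round* of $V$ lets the clients of $V$ enter, then leave, and then lets those of $D$ enter, then leave. If $|V|e_c\notin E$, the round is legal and can be repeated.

**Theorem 1.** *Let $E$ be unbounded. A lock with a regular certificate has cost $\Omega((\log n)^\delta)$ for some $\delta>0$ depending on the lock. If it is given by a rewriting system of arity at most $\alpha$, its cost is $\Omega((\log n)^{1/\alpha})$, and $\Omega(n^{1/\alpha})$ if the rules are linear.*

*Proof.* As $E$ is unbounded, there is a type $c$ such that no multiple of $e_c$ is in $E$. Let an automaton with $k$ states recognize the certificate $I$. Take a $c$-spine and an integer $t$ satisfying (1), and apply Lemma 2 with a constant coloring. For $1\le l\le k$, choose a client $v_l$ of type $c$ in the segment $[\max Z_{l-1},\max Z_{l-1}+1)$. Put $V=\{v_1,\dots,v_k\}$.

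Suppose an execution from a reachable configuration serves the round of $V$ with a set $W$ of at most $t$ participants. Let $\sigma$ be its configuration when all of $V$ has entered, and $\tau$ the later one when all of $D$ has entered. Choose $z_0,\dots,z_k$ for $W$. The run of the automaton on $(T,\sigma)$ has equal states at two of these cuts, say $z_l<z_m$. The segment $[z_l,z_m)$ is $W$-transparent and contains $v=v_{l+1}$.

Double this segment. Then $(T',\sigma')\in I$. From $\sigma'$, follow the image under $\varphi_1$ of the execution from $\sigma$ to $\tau$. At its end, $\varphi_1(D)$ is critical. The client $\varphi_2(v)$ is outside the range of $\varphi_1$, so it has not moved and is still critical. Thus $I$ contains an error, a contradiction.

Every repetition of the round therefore takes work greater than $t$, and the cost is at least $t/(2k+2|D|)$. The largest $t$ allowed by (1) is $\Omega(h^{1/d})$. Lemma 1 gives the three bounds. ∎

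### 4.3 Trap Invariants

Traps obey a stronger bound, because they cannot separate compatible executions.

**Lemma 3.** *Let two executions start in $\sigma\in\mathrm{Trap}(S)$, with sets of participants $W_1$ and $W_2$. Suppose that the first visits $\sigma_1$ and ends in $\tau_1$, the second visits $\sigma_2$, and $\sigma_1,\sigma_2$ agree on $W_1\cap W_2$. Then the configuration $\chi$ equal to $\tau_1$ on $W_1$ and to $\sigma_2$ elsewhere belongs to $\mathrm{Trap}(S)$.*

*Proof.* Suppose a marked trap $X$ avoids $\chi$. Whenever $\pi^\bullet$ avoids $X$, so does ${}^\bullet\pi$. Going backwards along the first execution, each of its configurations therefore avoids $X$ on $W_1$. Now $\sigma_2$ agrees with $\chi$ outside $W_1$, with $\sigma_1$ on $W_1\cap W_2$, and with $\sigma$ on $W_1\setminus W_2$. So $\sigma_2$ avoids $X$, although it is reachable from $\sigma\in\mathrm{Trap}(S)$. ∎

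**Theorem 2.** *Let $E$ be any policy, and consider a lock such that no $\mathrm{Trap}(S_T)$ contains an error. Its cost is $\Omega(\log n)$. If it is given by a linear rewriting system of arity at most $\alpha$, its cost is $\Omega(n^{1/\alpha})$.*

*Proof.* Fix any type $c$, a server, and a history ending in a configuration $\sigma$ with no critical client. For a client $v$ of type $c$, the round of $\{v\}$ is legal. Let $\rho_v$ be the server's execution for this round, stopped once $D$ has entered. Let $W_v\supseteq D\cup\{v\}$ be its participants, and $\sigma_v$ a configuration on it in which only $v$ is critical. It suffices to find a $v$ with large $W_v$, since rounds have constant length and the choice can be repeated after each round.

Suppose that $u\ne v$ and that $\sigma_u,\sigma_v$ agree on $W_u\cap W_v$. They differ at $v$, so $v\notin W_u$. Lemma 3 then puts in $\mathrm{Trap}(S_T)$ a configuration where $D$ and $v\notin D$ are critical, which is impossible.

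Hence the events "agrees with $\sigma_v$ on $W_v$" are pairwise disjoint for a uniformly random configuration. If components have at most $q$ states, this gives the Kraft inequality $\sum_v q^{-|W_v|}\le1$. So $|W_v|\ge\log_q n$ for some $v$.

For the second bound, take a $c$-spine of length at least $n-1$ and an integer $t$ satisfying (1). Color its cuts by the run on $(T,\sigma)$ of an automaton for the trap invariant, and apply Lemma 2. Choose $v$ of type $c$ in $[\max Z_0,\max Z_0+1)$.

If $|W_v|\le t$, some $W_v$-transparent segment $[z_0,z_1)$ contains $v$. Double it. Its ends have equal colors, so $\sigma'\in\mathrm{Trap}(S_{T'})$. The two images of $\rho_v$ share only participants outside the copies, and on these the configurations corresponding to $\sigma_v$ agree. Lemma 3 gives a configuration of $\mathrm{Trap}(S_{T'})$ in which $\varphi_1(D)$ and $\varphi_2(v)$ are critical. This is an error, so $|W_v|>t$, and we can take $t=\Omega(n^{1/\alpha})$. ∎

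## 5 Locks with Structural Invariants

We match these bounds with one protocol, run on three architectures.

### 5.1 The Link Protocol

A *layout* is a tree with an *arbiter* at its root, clients at its leaves and *relays* at its other nodes. The arbiter owns one *slot*. Each relay owns slots named $\mathsf{left},\mathsf{right},1,\dots,\alpha-1$. Every component $u$ other than the arbiter has a list $s_0(u),s_1(u),\dots$ of between one and $\alpha$ *targets*, which are distinct slots of proper ancestors.

The protocol runs in *lanes* $(i,\ell)\in[1,r]\times[1,\theta]$. A lane is *exclusive* if $\ell<\theta$ and *shared* if $\ell=\theta$. For each lane, a component records whether each of its slots is free or taken. Unless it is the arbiter, it also records that it is unlinked, or the index of the one target to which it is linked. A client has an additional bit that makes it critical. Initially everything is free, unlinked and non-critical.

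The *load* of the arbiter is a vector. Its $i$-th entry is $\theta$ if the arbiter's slot is taken in lane $(i,\theta)$, and otherwise is the number of lanes $(i,\ell)$ in which that slot is taken. The component types contain only the states satisfying these conditions:

- **(R)** In each lane, a relay with a taken slot is linked. In an exclusive lane, it has at most one taken slot.
- **(C)** A critical client of type $i$ is linked in some lane $(i,\ell)$.
- **(A)** The load of the arbiter is not in $E$.

There are three kinds of interaction:

1. A client flips its critical bit.
2. In one lane, an unlinked component links to a target, which its owner changes from free to taken.
3. In one lane, a linked component unlinks from its target, which its owner changes from taken to free.

Each kind stands for all matching combinations of transitions between existing states. The types are finite and independent of the layout, and all interactions are unary or binary.

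**Lemma 4.** *On every layout, $\mathrm{One}(S)$ contains no error. If no slot is a target of two components, then $\mathrm{Trap}(S)$ contains no error either.*

*Proof.* Fix a lane and a slot $s$. Let $F$ contain the local states of the owner in which $s$ is free, and all local states in which a component is linked to $s$. Exactly one of these is initial. Linking to or unlinking from $s$ in this lane moves one participant out of $F$ and the other into $F$. No other interaction changes any participant's membership. So $F$ is a 1-invariant, and every configuration of $\mathrm{One}(S)$ satisfies:

$$\text{if a component is linked to } s\text{, then } s \text{ is taken and no other component is linked to it.} \tag{2}$$

If $s$ is a target of a single component $u$, consider the local states of $u$ and of the owner that lie outside $F$. This set is also balanced and contains the initial state of $u$, so it is a marked trap. Meeting it implies (2).

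Now let $\sigma$ satisfy (2) for all lanes and slots. By (R), the links of a lane lead from any linked client up to the arbiter, whose slot is then taken. In an exclusive lane, this chain is determined from the top down, by (2) and (R). So at most one client is linked in such a lane. By (C), $\min(\#\sigma,\theta)$ is at most the load. By (A) and upward closure, $\#\sigma\notin E$. ∎

We next describe a server. Assume for now that $s_0(u)$ is never a target of another component. Then in a reachable configuration it is free whenever $u$ is unlinked, by the 1-invariant $F$.

To *join* a lane, a client chooses its free target of largest index. If the owner is an unlinked relay, that relay chooses in the same way, and so on, until a linked relay or the arbiter is reached. The chosen links are then fired from the top down. To *quit* a lane, a client unlinks, and so does, from the bottom up, every relay left without a taken slot.

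**Lemma 5.** *If every join creates at most $B$ links, the system has cost at most $4B+1$.*

*Proof.* Call a lane *used* if some client is linked in it. Between operations, the server maintains three properties:

- each critical client is linked in exactly one lane, and other clients in none;
- each linked relay has a taken slot in that lane;
- a shared lane is used only if all exclusive lanes of its type are used.

An unused lane then has no links. Indeed, a lowest linked component would be a relay with a taken slot, to which a still lower component is linked. It follows that the load equals $\min(\#\sigma,\theta)$.

An entering client joins an unused exclusive lane of its type if there is one, and the shared lane otherwise. It then sets its bit. The join respects (R), and it respects (A) because the operation is legal.

A leaving client clears its bit and quits. If this frees an exclusive lane while the shared lane of that type is used, one client of the shared lane joins the freed lane and then quits the shared one. These steps respect (R) and (C), and never increase the load.

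Both procedures restore the three properties. Each operation makes one flip and at most one join, and each unlinking undoes an earlier linking. So $m$ operations take work at most $(1+4B)m$. ∎

### 5.2 Layouts Defined by Rewriting Systems

**Lemma 6.** *For every policy and every $\alpha\geq1$, the link protocol gives the following locks, defined by rewriting systems of arity at most $\alpha$:*

1. *a linear one of cost $O(1)$, if the policy is bounded;*
2. *a linear one of cost $O(n^{1/\alpha})$, in which no slot is a target of two components;*
3. *one of branching 2 and cost $O((\log n)^{1/\alpha})$, in which, for $\alpha=1$, no slot is a target of two components.*

*Proof.* In each case, the rule creating a component declares its unary interactions and its interactions with the owners of its targets. A leaf may be given any client type, so $rn$ leaves suffice.

(1) Take a star in which the arbiter's slot is the only target of every client. The rules pass the arbiter as their only argument. Although $s_0$ is now common to all clients, the server of Lemma 5 still works. Boundedness gives $\theta e_i\in E$ for all $i$, so an entering client always finds an unused exclusive lane, where the slot is free. Thus $B=1$.

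(2) Give the arbiter one child and each relay two. The only target of a component is the corresponding slot of its parent. We generate the layout in depth-first order. The arguments of a predicate form a stack of the components that still lack a child, and its name records their types and next slots. A rule creates the next child of the top component, pops that component if this was its last child, and pushes the child if it is a relay. We keep the rules whose stacks have height at most $\alpha$.

When a relay is pushed, the entries below it are exactly the ancestors in whose left subtree it lies. So we obtain every binary tree with at most $\alpha$ left edges on each branch. Take the tree whose branches stop at depth $\Delta$ or after $\alpha$ left edges. It has at least $\binom\Delta\alpha\ge(\Delta/\alpha)^\alpha$ leaves. Choosing $\Delta=\alpha\lceil(rn)^{1/\alpha}\rceil$ gives $B\le\Delta+1=O(n^{1/\alpha})$.

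(3) Write $\mathbf x=(x_0,\dots,x_{\alpha-1})$, and let $\mathbf x^j$ result from replacing $x_0,\dots,x_j$ by $y$. For $s\in\{\mathsf{left},\mathsf{right}\}$, $i\in[1,r]$ and $j\in[0,\alpha-1]$, take the rules
$$\begin{aligned}
\mathit{Start}()&\leftarrow\nu a.\ \langle\emptyset\rangle(\mathit{Arbiter}(a),\mathit{Top}(a))\\
\mathit{Top}(a)&\leftarrow\nu y.\ \langle\Gamma\rangle(\mathit{Relay}(y),\mathit{Sub}_{\mathsf{left}}(y,\dots,y),\mathit{Sub}_{\mathsf{right}}(y,\dots,y))\\
\mathit{Sub}_s(\mathbf x)&\leftarrow\nu y.\ \langle\Gamma_s\rangle(\mathit{Relay}(y),\mathit{Sub}_{\mathsf{left}}(\mathbf x^j),\mathit{Sub}_{\mathsf{right}}(\mathbf x^j))\\
\mathit{Sub}_s(\mathbf x)&\leftarrow\nu y.\ \langle\Gamma_{s,i}\rangle(\mathit{Client}_i(y)).
\end{aligned}$$
The top relay has the arbiter's slot as its only target. In the last two rules, $s_0(y)$ is slot $s$ of $x_0$, and $s_l(y)$ is slot $l$ of $x_l$ for $1\le l<\alpha$.

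Give the relay of the third rule *level* $j$, and the top relay level $\alpha-1$. Then $x_l$ denotes $a_l(y)$, the nearest proper ancestor of $y$ of level at least $l$. In particular, $x_0$ is its parent.

For $n\ge2$, take the complete binary tree with the top relay at depth 0 and the clients at depth $\Delta=\lceil\log_2(rn)\rceil$. Put $L=\lceil\Delta^{1/\alpha}\rceil$. Give a relay at depth $e$ the largest level $j<\alpha$ such that $L^j$ divides $e$.

Consider a step of a join in which $u$ chooses its target of index $j$ and reaches an unlinked relay $u'=a_j(u)$. For every $l>j$, the slot $s_l(u)$ is taken. By (R), $a_l(u)$ is linked, so it is a proper ancestor of $u'$. Consequently $u'$ has level exactly $j$, and $s_l(u')=s_l(u)$ is taken.

The chosen indices therefore never increase along a join. For $j<\alpha-1$, the unlinked relays reached with index $j$ share the ancestor $a_{j+1}$. Their depths are distinct multiples of $L^j$ between two consecutive multiples of $L^{j+1}$. For $j=\alpha-1$, their depths are distinct multiples of $L^{\alpha-1}$ smaller than $L^\alpha$. So each index reaches at most $L$ unlinked relays. Every step but the last reaches one, whence $B\le\alpha L+1=O((\log n)^{1/\alpha})$. ∎

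Combining the bounds gives the classification.

**Theorem 3.** *Fix a policy and $\alpha\ge1$, with $\alpha\ge2$ for the last row of the table in §1. For each applicable entry $f$ of the table, every lock of the corresponding class defined by a rewriting system of arity at most $\alpha$ has cost $\Omega(f)$, and some such lock has cost $O(f)$.*

*Proof.* Every operation takes work at least one. The last row then follows from Proposition 1. In the first row, Theorem 2 gives the lower bounds. Lemma 4 gives the upper bounds, using Lemma 6(2), and Lemma 6(3) with arity 1.

If no $\mathrm{One}(S_T)$ contains an error, these sets form a regular certificate. Hence Theorem 1 gives the nonconstant lower bounds of both middle rows, and Lemmas 4 and 6 give their upper bounds. ∎

## 6 Conclusions and Future Work

For every unbounded policy, requiring a WSκS-definable inductive invariant rules out constant-cost locks. The unavoidable cost is determined by the predicate arity and by whether the rules branch, and 1-invariants already attain it. Verifying the constant-cost locks requires leaving regular invariants, for which counting methods [6, 13] are natural candidates.

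Our upper bounds are amortized, use a chosen schedule, and say nothing about fairness or contention. We leave open whether they can be achieved for each individual operation under concurrent requests, and what the classification becomes for error sets that are not upward closed.
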